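# Value Iteration for Long-run Average Reward Has Polynomial Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration (VI) estimates the long-run average reward of a Markov decision process (MDP) by the difference of two consecutive iterates. This estimate can look converged for arbitrarily long and then move again. We show that its total movement is nevertheless bounded in terms of the number $n$ of states, whatever the actions and transition probabilities. (1) After the usual aperiodicity transformation, the estimate at each state has total variation $O(n^2)$, and the vector of estimates travels a distance $O(n^3)$. Both bounds are tight up to a factor $\log^2 n$. (2) As a function of the discount factor, the normalized discounted value of a state has total variation less than $2n$. (3) No stopping criterion that reads only the iterates is correct on all MDPs. If answers may be revised, then $\Theta(n/\varepsilon)$ revisions are necessary and sufficient for precision $\varepsilon$.

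## 1 Introduction

In a Markov decision process, a controller repeatedly chooses an action, collects a reward and moves to a random successor state. The *long-run average reward* measures its performance per step over an infinite run [Put94]. Throughout, $n$ is the number of states and rewards lie in $[0,1]$.

*Value iteration for long-run average reward.* VI computes the optimal $k$-step total rewards $t_k$ and uses $\Delta_k=t_k-t_{k-1}$ as its estimate. On communicating MDPs one may stop once the span of $\Delta_k$ is small. For general MDPs, Puterman [Put94, Sect. 9.4.2] conjectured that one may stop once the span has stabilized. Ashok, Chatterjee, Daca, Křetínský and Meggendorfer [ACD+17] refuted this with an MDP on which $\Delta_k$ rests on a plateau before moving on. They obtained guarantees by changing the algorithm, using a decomposition into end components.

*Known guarantees.* For finite aperiodic MDPs, $\Delta_k$ converges geometrically, at a rate that depends on the instance [SF79]. The recent non-asymptotic bounds of Lee and Ryu [LR25] and of Zurek and Chen [ZC25] involve the size of a bias vector, which is unbounded already for two states. Such a dependence is unavoidable in a bound on time, since an action that succeeds with probability $p$ can stay invisible for about $1/p$ steps.

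*Length instead of time.* These results do not say how often the phenomenon of [ACD+17] can occur in one MDP. There may be exponentially many strategies, or infinitely many, each optimal on its own time scale. We ask whether VI can be led up and down through all of these scales. Equivalently, we ask for the worst-case length of the path $\Delta_1,\Delta_2,\dots$.

*Our contribution.* We determine this length up to logarithmic factors.

- *A universal bound.* If every action has a self-loop of probability at least $1/2$, then
$$\sum_k|\Delta_{k+1}(s)-\Delta_k(s)|=O(n^2)\quad\text{for every state } s,\qquad \sum_k\|\Delta_{k+1}-\Delta_k\|_\infty=O(n^3).$$
The constants are absolute, and the action sets and chain structure are arbitrary (Theorem 2). In particular, $\Delta_k$ converges even when no bias vector exists.
- *Tightness.* There are finite MDPs that attain both bounds up to a factor $O(\log^2 n)$ (Theorem 3).
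- *Discounted values.* As the discount factor grows, the normalized discounted values decrease by at most $n-1$ in total. This constant is optimal (Theorem 1).
- *Stopping criteria.* No criterion based on the iterates can repair Puterman's conjecture. We give a criterion that revises its answer at most $4n/\varepsilon$ times, and show that this is optimal up to a constant factor (Theorem 4).

To our knowledge, no bound on these variations in terms of $n$ alone was known.

*Further related work.* Stopping criteria that inspect the model have been extended to stochastic games [KMW23], and [CJSS25] reduces the number of updates for Markov chains by guessing values. Other trajectories associated with MDPs can be exponentially complicated: Kaul and Végh [KV26] show this for the central path of the linear program.

Bounded variation of discounted values is the central hypothesis of Mertens and Neyman [MN81]. For finite MDPs it holds because the value is a maximum of finitely many rational functions (see [LSS16]), but the resulting bound grows with the number of strategies. For arbitrary action sets, Renault [Ren11] proves that $t_k/k$ converges, by a compactness argument. Bounds on length in terms of dimension alone are known for steepest descent on convex functions [MP91]. The idea of counting revisions goes back to Putnam [Ptn65].

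All proofs are in the appendix.

## 2 Preliminaries

An *MDP* has a set $S$ of $n$ states and a non-empty set $\mathsf{Av}(s)$ of actions for each state $s$. Each action $a\in\mathsf{Av}(s)$ has a reward $r(s,a)\in[0,1]$ and a successor distribution $p(s,a,\cdot)$. The action sets may be infinite; otherwise we call the MDP *finite*.

Inequalities between vectors are componentwise, and a scalar also denotes the corresponding constant vector. We write $\|x\|$ for the maximum norm, $\mathrm{sp}(x)=\max_s x(s)-\min_s x(s)$, and $\|x\|_+=\max(0,\max_s x(s))$.

*Bellman operator.* Let
$$T(x)(s)=\sup_{a\in \mathsf{Av}(s)}\Big(r(s,a)+\sum_{s'}p(s,a,s')\,x(s')\Big).$$
The supremum is attained on the closure of the set of pairs $(r(s,a),p(s,a,\cdot))$. Hence for every $x$ there is a stochastic matrix $P$, called *greedy at $x$*, such that
$$T(x')-T(x)\ \ge\ P(x'-x)\qquad\text{for all }x'.\tag{1}$$
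It follows that $T$ is monotone, commutes with adding constants, and is non-expansive. It also satisfies Jensen's inequality $T(\mathbb E X)\le \mathbb E\,T(X)$.

*Long-run average reward.* VI computes $t_0=0$ and $t_k=T(t_{k-1})$. Its estimates are $\Delta_k=t_k-t_{k-1}\in[0,1]^S$. The averages $t_k/k$ converge to the optimal long-run average reward $v$; see [Put94, Thm. 9.4.1] for finite MDPs and [Ren11, Sect. 6] in general.

**Definition 1 (Variation and length).** The *variation* of VI at a state $s$ and the *length* of VI are
$$\mathrm{var}(s)=\sum_{k\ge1}|\Delta_{k+1}(s)-\Delta_k(s)|,\qquad \mathrm{len}=\sum_{k\ge1}\|\Delta_{k+1}-\Delta_k\|.$$

*Aperiodicity.* A deterministic cycle can have infinite variation. For $0<\lambda<1$, we call an MDP *$\lambda$-lazy* if $p(s,a,s)\ge\lambda$ for all $s$ and $a$. The standard transformation adds a self-loop of probability $\lambda$ to every action. It makes any MDP $\lambda$-lazy and preserves $v$ (cf. [Put94, Sect. 8.5.4]).

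*Discounted values.* For real $h\ge1$, the map $x\mapsto T((1-1/h)x)$ is a monotone contraction. We write its fixed point as $h\,w_h$, so that
$$h\,w_h=T\big((h-1)\,w_h\big).\tag{2}$$
Thus $w_h\in[0,1]^S$ is the normalized value for the discount factor $1-1/h$. We call $h$ the *horizon*.

## 3 The Length of Value Iteration

### 3.1 Discounted values

The discounted value of a state may rise and fall repeatedly as the horizon grows. Our starting point is that the state that currently falls *fastest* has never been lower.

**Lemma 1.** *Let $1\le a<b<c$, and let $s$ maximize $w_b(s)-w_c(s)$. Then*
$$\frac{w_a(s)-w_b(s)}{b-a}\ \ge\ \frac{w_b(s)-w_c(s)}{c-b}.$$

Every decrease can therefore be charged to the running minimum of some state, and there are only $n$ running minima.

**Theorem 1.** *For every MDP and all horizons $1\le h_0<h_1<\cdots$,*
$$\sum_i\|w_{h_i}-w_{h_{i+1}}\|_+\le n-1 .$$
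*Consequently, $h\mapsto w_h(s)$ has total variation at most $2n-1$ for every state $s$.*

*Example 1.* For $1\le j<n$, let state $s_j$ have reward $1$. It moves to a sink of reward $0$ with probability $p_j=R^{1-2j}$ and otherwise stays. Then $w_h(s_j)=1/(1+(h-1)p_j)$. For large $R$, this falls from nearly $1$ to nearly $0$ between the horizons $R^{2j-2}$ and $R^{2j}$. Hence the constant $n-1$ is optimal.

### 3.2 Undiscounted value iteration

We now state the main result. The constants are not optimized.

**Theorem 2.** *For every $\lambda$-lazy MDP with $n$ states,*
$$\sum_{k\ge1}\|\Delta_k-\Delta_{k+1}\|_+\ \le\ 3\cdot10^5\,n^2/\lambda^2 .$$
*Consequently, $\mathrm{var}(s)\le10^6n^2/\lambda^2$ for every $s$, $\mathrm{len}\le10^6n^3/\lambda^2$, and $\Delta_k\to v$.*

To describe the proof, put
$$y_k=\Delta_{k+1}-\Delta_k,\qquad m_k=\|-y_k\|_+ ,$$
and let $P_k$ be greedy at $t_k$. By (1),
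$$t_{j+1}-t_{k+1}\ge P_k(t_j-t_k)\qquad\text{for all }j,k\ge 0.\tag{3}$$
Adding the cases $j=k+1$ and $j=k-1$ gives $y_{k+1}\ge P_ky_k$. Hence $m_k$ is non-increasing, and we must bound $\sum_k m_k$.

The first step transfers Theorem 1 to the iterates. Let $G_h$ be geometrically distributed on $\{1,2,\dots\}$ with mean $h$. The next lemma says that replacing $h$ steps by $G_h$ steps loses little, on average over all scales.

**Lemma 2.** *There are numbers $\zeta_h\ge0$, for integers $h\ge2$, such that $\sum_{j\ge1}2^j\zeta_{2^j}\le2(n-1)$ and*
$$t_{k+h}\le \mathbb E\,t_{k+G_h}+h(h-1)\zeta_h\qquad\text{for all }k\ge0.$$

Its proof uses a one-sided form of Neyman's comparison between finite-horizon and discounted values [Ney03].

Lemma 2 does not exclude fast oscillations, since it also holds for periodic MDPs. To exclude them, we run two independent copies of the greedy process. They occupy the same state with probability at least $1/n$, and laziness then tends to separate them.

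**Lemma 3.** *For $K\le k\le K'$, let $f_k\in[0,b]^S$ and let $\mu_k$ be a distribution on $S$. Suppose that for $K\le k<K'$ we have $f_{k+1}\le P_kf_k$ and $\mu_k=\mu_{k+1}P_k$, where $P_k$ is stochastic with diagonal entries at least $\lambda$. Then*
$$\sum_{k=K}^{K'-1}\sum_s\mu_{k+1}(s)^2\,\big(f_k(s)-f_{k+1}(s)\big)^+\le b/\lambda .$$

This lemma is in the spirit of Sonin's results on finite-valued martingales [Son08] and of the comparison functions of Touri and Nedić [TN14].

We combine the two lemmas on a window of $L$ steps. Let
$$D(K,h)=\frac1n\sum_s\mathbb E\,\Delta_{K-1+G_h}(s)\in[0,1]$$
be the estimate, smoothed over time and averaged over the states.

**Lemma 4.** *In a $\lambda$-lazy MDP, for all integers $K\ge1$, $h\ge2$ and $L\ge64nh/\lambda$,*
$$L\,m_K\ \le\ 8L\zeta_h+\frac{32}{\lambda}L\,(m_K-m_{K+L})+D(K+L,h)-D(K,h).$$

So a decrease of VI has one of three consequences: the discounted values decrease, the rate $m_k$ decays quickly, or the average estimate *increases*. Each of these has a limited budget, which gives Theorem 2.

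*Remark 1.* The upper bounds use only (1), the bound $0\le T(0)\le1$ and, for Theorem 2, the diagonal of the greedy matrices. After rescaling, they thus apply to any convex monotone operator that commutes with adding constants, once it is averaged with the identity. Entropy-regularized VI is an example. Convexity matters: in two-player games with compact action sets, the discounted values need not converge [Vig13].

### 3.3 Tightness

Theorem 2 loses a factor $n$ against Theorem 1, and this loss is real. It occurs even while both criteria examined in [ACD+17] report convergence:
$$\mathrm{sp}(\Delta_{k-1})-\mathrm{sp}(\Delta_k)<\varepsilon,\tag{SC2}$$
$$\|\Delta_k-\Delta_{k-1}\|<\varepsilon.\tag{SC3}$$

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $n$, all $\lambda<1$ and all $\varepsilon>0$, some finite $\lambda$-lazy MDP with $n$ states has a state $s$ with*
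$$\mathrm{var}(s)\ge c_0\frac{n^2}{\log^2n},\qquad\text{and}\qquad \mathrm{len}\ge c_0\frac{n^3}{\log^2n}.$$
*Moreover, (SC2) and (SC3) hold at every step $k\ge2$.*

In the construction, the controller travels around a ring and wants to be at a given position shortly before the horizon ends. A ring of $\Theta(n)$ states keeps its phase for $\Theta(n)$ revolutions, and the estimate oscillates once per revolution. We reuse the ring on about $n/\log n$ time scales.

The difficulty is that the controller could correct its phase with actions meant for other scales. We prevent this by penalizing those actions, and by making the controller descend through smaller rings as the horizon approaches.

## 4 Stopping Criteria

The counterexample of [ACD+17] rules out (SC2) and (SC3). We consider all rules that see only the iterates, and we allow them to correct themselves.

**Definition 2 (Revocable criterion).** A *revocable criterion* is a deterministic rule that knows $n$, $\varepsilon$ and the initial state $s_{\rm init}$, and reads the exact vectors $t_0,t_1,\dots$. At any step it may announce a number. Each announcement after the first is a *revision*. The rule is *correct* on an MDP if it makes a last announcement and this announcement is within $\varepsilon$ of $v(s_{\rm init})$.

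An ordinary stopping criterion is one that never revises. We propose to compare the two estimates that VI offers:
$$\|\Delta_k-t_k/k\|\le\varepsilon/4.\tag{SC4}$$

**Algorithm 1 (RevocableVI).** For $k=1,2,\dots$:

1. Compute $t_k=T(t_{k-1})$.
2. If (SC4) holds, announce $t_k(s_{\rm init})/k$, unless the latest announcement is within $\varepsilon$ of this number.

Whenever (SC4) holds, it certifies that $t_k/k$ is within $\varepsilon/4$ of the discounted value $w_k$. The announcements therefore inherit the linear bound of Theorem 1.

**Theorem 4.** *Let $n\ge4$ and $0<\varepsilon\le1/6$.*

1. *Algorithm 1 is correct on every $\lambda$-lazy MDP with $n$ states and makes at most $4n/\varepsilon$ revisions. The sum of $1/k$ over all steps $k$ at which (SC4) fails is $O(n^3/(\lambda^2\varepsilon))$.*
2. *Every revocable criterion that is correct on all finite $\frac12$-lazy MDPs with $n$ states makes at least $(n-3)\lfloor 1/(6\varepsilon)\rfloor$ revisions on one of them.*

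In particular, no ordinary stopping criterion based on the iterates exists, already for four states. Guarantees such as those of [ACD+17] require further information about the model.

## 5 Conclusion

The number of states does not bound the time that VI needs, but it does bound the distance that VI travels. The worst-case variation at a state is $\tilde\Theta(n^2)$ for VI and $\Theta(n)$ for discounted values. A rule that reads only the iterates needs $\Theta(n/\varepsilon)$ revisions. We leave open the logarithmic gap between Theorems 2 and 3, the optimal dependence on $\lambda$, and the worst-case length for finite stochastic games.

## References

- [ACD+17] P. Ashok, K. Chatterjee, P. Daca, J. Křetínský, T. Meggendorfer. Value iteration for long-run average reward in Markov decision processes. CAV 2017.
- [CJSS25] K. Chatterjee, M. JafariRaviz, R. Saona, J. Svoboda. Value iteration with guessing for Markov chains and Markov decision processes. arXiv:2505.06769.
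- [KMW23] J. Křetínský, T. Meggendorfer, M. Weininger. Stopping criteria for value iteration on stochastic games with quantitative objectives. LICS 2023.
- [KV26] M. Kaul, L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243.
- [LR25] J. Lee, E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward MDPs. ICLR 2025.
- [LSS16] E. Lehrer, E. Solan, O. N. Solan. The value functions of Markov decision processes. Oper. Res. Lett., 2016.
- [MN81] J.-F. Mertens, A. Neyman. Stochastic games. Int. J. Game Theory, 1981.
- [MP91] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata, 1991.
- [Ney03] A. Neyman. Stochastic games and nonexpansive maps. In *Stochastic Games and Applications*, Kluwer, 2003.
- [Ptn65] H. Putnam. Trial and error predicates and the solution to a problem of Mostowski. J. Symb. Logic, 1965.
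- [Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- [Ren11] J. Renault. Uniform value in dynamic programming. J. Eur. Math. Soc., 2011.
- [SF79] P. J. Schweitzer, A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. Adv. Appl. Probab., 1979.
- [Son08] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections, 2008.
- [TN14] B. Touri, A. Nedić. Product of random stochastic matrices. IEEE Trans. Autom. Control, 2014.
- [Vig13] G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. Dyn. Games Appl., 2013.
- [ZC25] M. Zurek, Y. Chen. Faster fixed-point methods for multichain MDPs. arXiv:2506.20910.

# Appendix

## A Proof of Theorem 1

*Proof of Lemma 1.* Let $P$ be greedy at $(b-1)w_b$, and put $N_h=hI-(h-1)P$. By (1) and (2), $N_hw_h\ge N_bw_b$ for every $h\ge1$. Since $N_h-N_b=(h-b)(I-P)$, this says
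$$N_h(w_h-w_b)\ge(b-h)(I-P)w_b .$$
Put $e=(w_a-w_b)/(b-a)$ and $d=(w_b-w_c)/(c-b)$. The cases $h=a$ and $h=c$ give
$$N_ae\ \ge\ (I-P)w_b\ \ge\ N_cd=N_ad+(c-a)(I-P)d .$$
The matrix $R=N_a^{-1}=\frac1a\sum_{i\ge0}(1-\frac1a)^iP^i$ is stochastic, and $RN_a=I$ gives $R(I-P)=(I-RP)/a$. Multiplying by $R$, we obtain
$$e\ \ge\ d+\frac{c-a}{a}\,(d-RPd).$$
Since $RP$ is stochastic, the last term is non-negative at any state that maximizes $d$. ∎

*Proof of Theorem 1.* Let $\rho=\min_sT(0)(s)$. Then $T((h-1)\rho)\ge h\rho$, so $w_h\ge\rho$ for all $h$. We may assume $h_0=1$, and we have $w_1=T(0)$. Define
$$\Phi_i=\sum_s\Big(\min_{l\le i}w_{h_l}(s)-\rho\Big)\ge0 .$$
Then $\Phi_0\le n-1$, and each summand is non-increasing in $i$.

Suppose $z=\|w_{h_i}-w_{h_{i+1}}\|_+$ is positive and is attained at $s$. By Lemma 1, $w_{h_l}(s)\ge w_{h_i}(s)$ for all $l<i$. The summand of $s$ therefore drops by $z$, so $\Phi_{i+1}\le\Phi_i-z$. Summing over $i$ proves the first claim.

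For a function with values in $[0,1]$, the total increase exceeds the total decrease by at most $1$. This proves the second claim. ∎

## B Proof of Theorem 2

*Proof of Lemma 2.* For integers $i,h\ge1$, put $z_i=\|w_i-w_{i+1}\|_+$ and $Z_h=\sum_{i<h}i\,z_i$.

We first show $t_h\le hw_h+Z_h$. For $h=1$ this is an equality. Inductively, by (2),
$$t_{h+1}\le T(hw_h)+Z_h\le T(hw_{h+1})+hz_h+Z_h=(h+1)w_{h+1}+Z_{h+1}.$$

Next let $g=\mathbb E\,t_{G_h}$. The variable $G_h-1$ is $0$ with probability $1/h$, and is otherwise distributed as $G_h$. By Jensen's inequality,
$$g=\mathbb E\,T(t_{G_h-1})\ge T\big((1-1/h)g\big).$$
Iterating this monotone contraction gives $g\ge hw_h$.

Hence $t_h\le\mathbb E\,t_{G_h}+Z_h$. Applying $T$ and Jensen's inequality $k$ times gives $t_{k+h}\le\mathbb E\,t_{k+G_h}+Z_h$. Put $\zeta_h=Z_h/(h(h-1))$. By Theorem 1,
$$\sum_{j\ge1}2^j\zeta_{2^j}=\sum_i i\,z_i\sum_{j:\,2^j>i}\frac1{2^j-1}\le2\sum_iz_i\le2(n-1).\qquad∎$$

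*Proof of Lemma 3.* Define
$$\Phi_k=\sum_{s,s'}\mu_k(s)\mu_k(s')\max\big(f_k(s),f_k(s')\big)\in[0,b].$$
Since $\mu_k=\mu_{k+1}P_k$, we also have
$$\Phi_k=\sum_{s,s'}\mu_{k+1}(s)\mu_{k+1}(s')\,\mathbb E\max\big(f_k(X),f_k(X')\big),$$
where $X\sim P_k(s,\cdot)$ and $X'\sim P_k(s',\cdot)$ are independent. Because $P_kf_k\ge f_{k+1}$, each expectation is at least $\max(f_{k+1}(s),f_{k+1}(s'))$.

For $s=s'$ there is a second bound. Generate $X'$ by first tossing a coin which, with probability $\lambda$, forces $X'=s$. In that event, bound the maximum from below by $f_k(s)$, and otherwise by $f_k(X)$. The expectation is thus at least $\lambda f_k(s)+(1-\lambda)f_{k+1}(s)$.

Together, the two bounds give
$$\Phi_k-\Phi_{k+1}\ge\lambda\sum_s\mu_{k+1}(s)^2\big(f_k(s)-f_{k+1}(s)\big)^+ .$$
Summing over $k$ proves the lemma. ∎

*Proof of Lemma 4.* Write $m=m_K$, $G=G_h$ and $\delta=D(K+L,h)-D(K,h)$. For $k\ge K$ we have $y_k+m\ge0$. For these $k$, define
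$$u_k=m+\mathbb E\,y_{k-1+G}=\frac1h\sum_{l\ge0}\Big(1-\frac1h\Big)^l(y_{k+l}+m)\ \ge 0.$$
By telescoping,
$$\sum_{k=K}^{K+L-1}\sum_su_k(s)=n(Lm+\delta).\tag{4}$$
In particular, $\delta\ge-Lm$. The lemma therefore holds if $\zeta_h\ge m/4$ or $m-m_{K+L}\ge\lambda m/16$. Assume from now on that
$$\zeta_h<m/4\qquad\text{and}\qquad m-m_{K+L}<\lambda m/16 .$$
It suffices to prove $\delta\ge Lm$.

*Step 1: two inequalities for $u_k$.* For $i\ge0$,
$$t_{k+i}-t_k-i\Delta_k=\sum_{l=0}^{i-1}(i-l)\,y_{k+l}.\tag{5}$$
Take $i=G-1$ and use $\mathbb E(G-1-l)^+=(h-1)(1-1/h)^l$. This gives
$$h(h-1)(u_k-m)=\mathbb E\,(t_{k-1+G}-t_k)+(h-1)(t_{k-1}-t_k).\tag{6}$$
Applying (3) to both terms on the right shows that $u_{k+1}\ge P_ku_k$.

By Lemma 2, the right side of (6) is at least
$$t_{k-1+h}-t_k-(h-1)\Delta_k-h(h-1)\zeta_h .$$
By (5), this is at least $-h(h-1)(m/2+\zeta_h)$. Hence $u_k\ge m/2-\zeta_h\ge m/4$.

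Define $f_k=1/u_k$ componentwise. Then $f_k\in[0,4/m]^S$, and convexity of $1/u$ gives $f_{k+1}\le P_kf_k$.

*Step 2: following the decrease backwards.* Our assumption implies $m_{K+L}>0$. Let $\mu_{K+L}$ be the point mass on a state where $y_{K+L}$ equals $-m_{K+L}$. For $K\le k<K+L$, put $\mu_k=\mu_{k+1}P_k$. Since $y_{k+1}\ge P_ky_k$,
$$\mu_k\cdot(y_k+m)\le m-m_{K+L}<\lambda m/16 .$$
Laziness gives $\mu_k\ge\lambda\mu_{k+1}$, and so $\mu_{k+1}\cdot(y_k+m)\le m/16$. By Markov's inequality, the set
$$S_k=\{s:\ y_k(s)+m\le m/8\}$$
satisfies $\mu_{k+1}(S_k)\ge1/2$.

*Step 3: applying Lemma 3.* The definition of $u_k$ gives $u_{k+1}-u_k=(u_{k+1}-y_k-m)/h$. On $S_k$ this is at least $u_{k+1}/(2h)$, because $u_{k+1}\ge m/4$. Hence $f_k-f_{k+1}\ge1/(2hu_k)$ on $S_k$, and Lemma 3 yields
$$\sum_{k=K}^{K+L-1}\sum_{s\in S_k}\frac{\mu_{k+1}(s)^2}{u_k(s)}\le\frac{8h}{\lambda m}.$$
By the Cauchy–Schwarz inequality and (4),
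$$\frac{L^2}4\le\Big(\sum_{k=K}^{K+L-1}\mu_{k+1}(S_k)\Big)^2\le\frac{8h}{\lambda m}\,n(Lm+\delta).$$
Since $L\ge64nh/\lambda$, we conclude that $Lm+\delta\ge2Lm$. ∎

*Proof of Theorem 2.* Put $A=\lceil132/\lambda\rceil$, $B=\lceil64n/\lambda\rceil$ and $N_j=AB2^j$. Define
$$M_j=\sum_{N_j\le k<N_{j+1}}m_k,\qquad D_j=D(N_j,2^j).$$
For $j\ge1$, split $[N_j,N_{j+1})$ into $A$ windows of length $L=B2^j$. Apply Lemma 4 to each window with $h=2^j$. As $m_k$ is non-increasing, summing over the windows gives
$$M_j\le8N_j\zeta_h+\frac{32}\lambda L\,m_{N_j}+D(N_{j+1},h)-D_j .$$

Couple the geometric variables so that $G_h\le G_{2h}$. From step $N_j$ on, the estimates fall by at most $m_{N_j}$ per step. Therefore $D(N_{j+1},h)\le D_{j+1}+h\,m_{N_j}$.

We also have $M_{j-1}\ge N_jm_{N_j}/2$, and hence
$$\Big(\frac{32}\lambda L+h\Big)m_{N_j}\le\frac{33}{\lambda A}N_jm_{N_j}\le\frac12M_{j-1}.$$
Altogether,
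$$M_j\le\tfrac12M_{j-1}+8AB\,2^j\zeta_{2^j}+D_{j+1}-D_j .$$
Summing over $1\le j\le J$ and using Lemma 2 gives, for every $J$,
$$\sum_{j=1}^JM_j\le M_0+32AB(n-1)+2 .$$
Since $m_k\le1$, we have $M_0\le AB$ and $\sum_{k<N_1}m_k\le2AB$. Therefore
$$\sum_km_k\le32ABn\le32\cdot133\cdot65\,n^2/\lambda^2\le3\cdot10^5n^2/\lambda^2 .$$

Finally, $\mathrm{var}(s)\le2\sum_km_k+1$ and $\mathrm{len}\le\sum_s\mathrm{var}(s)$. So $\Delta_k$ converges. Its limit is that of its averages $t_k/k$, which is $v$. ∎

## C Proof of Theorem 3

*Reduction to continuous time.* We specify each action by a reward $r_a\in[-6,6]$ and transition *rates* $q_a(s')\ge0$. The action sets will be compact. Let $x(\tau)$ solve
$$x_s'=\max_{a\in\mathsf{Av}(s)}\Big(r_a+\sum_{s'}q_a(s')(x_{s'}-x_s)\Big),\qquad x(0)=0 .$$
For small $\delta>0$, consider the MDP with rewards $r_a$ and transition probabilities $\delta q_a(s')$, with the remaining probability on the self-loop. Its scaled iterates $\delta t_k$ form the Euler scheme of this Lipschitz equation. Hence $\delta t_{\lfloor\tau/\delta\rfloor}\to x(\tau)$ as $\delta\to0$.

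Fix finitely many consecutive time intervals. The slopes of the chords of $x$ over these intervals are limits of averages of $\Delta_k$ over consecutive blocks. Averaging over blocks does not increase variation or length. It thus suffices to find a sequence of chord slopes with large variation and length.

The other requirements of the theorem are then met as follows:

- Rescaling rewards to $[0,1]$ loses a factor $12$.
- Only finitely many steps matter, so we keep only finitely many maximizing actions.
- For small $\delta$, the MDP is $\lambda$-lazy.
- By (3), $P_{k-1}\Delta_k\le\Delta_{k+1}\le P_k\Delta_k$. So $\|y_k\|=O(\delta)$ uniformly in $k$, and for small $\delta$ both (SC2) and (SC3) always hold.

*Auxiliary curves.* A transition to a mixture of states acts as a transition to the same mixture of their curves $x_s$. The following curves are realized by states that have a single action:

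- $b\tau$ for any $|b|\le2$. Mix two absorbing states with rewards $2$ and $-2$.
- $\rho(1-e^{-\tau/\rho})$. Use one state of reward $1$ that moves at rate $1/\rho$ to the curve $0$.
- $(\tau^2/h)e^{1-\tau/h}$. Use a path of three states with rewards $0,2e,-2e$ and rates $1/h$, ending in the curve $0$.

*Parameters.* Let $J$ be large. For $0\le j\le J$, put
$$c=\frac1{100(J+1)},\quad\alpha=\frac c{1000},\quad q_j=\big\lceil1000\cdot2^{(J+j)/2}\big\rceil,\quad\omega_j=\frac{2\pi}{q_j},\quad\eta_j=4c+2^{j-1}\omega_j .$$
Then $\sum_j2^j\omega_j\le0.022$ and $\sum_j\eta_j\le0.051$. The set of time scales is
$$H=\{2^{(J+5)i}:\ 1\le i\le2^J/J\}.$$
Define a penalty and an exit payoff by
$$\psi(u)=\min_{a\in[1,2]}\big(e^{-u}-e^{-a}+(u-a)e^{-a}\big),$$
$$E_{h,\theta}(\tau)=-\frac\tau2\Big(1-\frac\tau he^{1-\tau/h}\Big)-\alpha\tau(1-\cos\theta).$$
By convexity of $e^{-u}$, we have $\psi\ge0$, with $\psi=0$ on $[1,2]$. The minimum is attained at $a=1$ for $u\le1$ and at $a=2$ for $u\ge2$. Evaluating it gives
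$$\psi(u)\ge\max(1,u)/30\qquad\text{for }u\notin[1/2,4].\tag{7}$$
Also $E_{h,\theta}\le0$, and $E_{h,\theta}$ is an equal mixture of the first and third auxiliary curves.

*The rings.* For $0\le j\le J$, ring $j$ has $q_j$ states $(j,\theta)$, where $\theta$ is a multiple of $\omega_j$ modulo $2\pi$. We choose the actions so that $x'_{j,\theta}$ is the maximum of the following expressions.

- *Rotate*, for each $h\in H$:
$$\frac{x_{j,\theta-\omega_j}-x_{j,\theta}}{\omega_jh}-\frac{2c}{2^jh}\,x_{j,\theta}-c\,\psi\Big(\frac\tau{2^jh}\Big).$$
- *Descend*, if $j\ge1$: $\ -1+\Lambda(x_{j-1,\theta'}-x_{j,\theta})$, where $\theta'$ is a nearest angle in ring $j-1$.
- *Exit*, if $j=0$, for each $h\in H$: $\ -1+\Lambda(E_{h,\theta}(\tau)-x_{0,\theta})$.

Here $\Lambda$ is a large rate. To realize the last two terms of a rotation, put $\rho=2^jh$ and use one action for each $a\in[1,2]$. This action has reward $c(e^{-a}+ae^{-a}-1)$. It moves at rate $c/\rho$ to each of the curves $\rho(1-e^{-\tau/\rho})$ and $-e^{-a}\tau$.

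The rings have $\Theta(2^J)$ states, and each scale needs $J+4$ auxiliary states. The total is $\Theta(2^J)$.

**Claim.** *Let $\Lambda$ be large enough. For $h\in H$, put $\varphi=\theta+1-\tau/h$. Then*
$$\big|x_{J,\theta}(\tau)+\alpha h(1-\cos\varphi)\big|\le\alpha h/2\qquad\text{for all }\tau\in[2^Jh,2^{J+1}h].\tag{8}$$

*Lower bound in (8).* The ring equations describe a control problem with remaining time $\tau$. A rotation has running cost $c\psi$, and it stops the process with payoff $0$ at rate $2c/(2^jh)$. An exit pays $E_{h,\theta}$.

Use only actions of scale $h$. Rotate in ring $j$ while the remaining time lies in $[2^jh,2^{j+1}h]$, and then descend. Exit when the remaining time is $h$. These rotations have no running cost. As $\Lambda\to\infty$, descents and exits become instantaneous and free, uniformly over the finitely many bounded time ranges in (8).

An exit at angle $\Theta$ pays $-\alpha h(1-\cos\Theta)\le0$, so ignoring the stopping only lowers the payoff. The numbers of moves in the rings are then independent Poisson variables, and the expected total rotation is $\tau/h-1$. Thus $\Theta-\varphi$ is a centred variable of variance at most $\sum_j2^j\omega_j\le0.022$, plus rounding errors of total size at most $0.011$. Hence $\mathbb E|\Theta-\varphi|<0.2$, which gives the lower bound.

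*Upper bound in (8).* For $\gamma\in[-1,1]$, define
$$F(u,\gamma)=\begin{cases}0&u\le1/4,\\ \gamma-1&1/2\le u\le4,\\ -2&u\ge8,\end{cases}$$
and interpolate linearly in $u$. Then $F$ is non-increasing and $8$-Lipschitz in $u$, and $1$-Lipschitz in $\gamma$. With $u=\tau/(2^jh)$, put
$$\xi_{j,\theta}(\tau)=\alpha h\Big(F(u,\cos\varphi)+\frac1{10}+5\sum_{l<j}\eta_l+\eta_j\min(u,4)\Big).$$
We have $\xi(0)\ge0$, $\xi\ge-2\alpha h$, and $\xi'\ge-9\alpha>-1$ almost everywhere.

We check that on $[0,2^{J+1}h]$, the derivative $\xi'$ dominates the expression of every action evaluated at $\xi$. These expressions are Lipschitz and non-decreasing in the other coordinates. The standard comparison principle then gives $x\le\xi$. Since $\frac1{10}+5\sum_l\eta_l<\frac12$, this proves the upper bound.

*Descents.* It suffices to show $\xi_{j-1,\theta'}\le\xi_{j,\theta}$. This holds because $F$ is non-increasing in $u$ and $|\theta-\theta'|\le\omega_{j-1}/2\le\eta_{j-1}$.

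For the other actions, let $h'\in H$ be their scale, and put $u'=uh/h'$. By the spacing of $H$, if $u\ge1/4$ and $h'\ne h$, then $u'\notin[1/2,4]$.

*Exits.* It suffices to show $E_{h',\theta}\le\xi_{0,\theta}$.

- If $u<1/4$, then $E_{h',\theta}\le0\le\xi_{0,\theta}$.
- If $u\ge1/4$ and $|u'-1|\ge1/30$, then $E_{h',\theta}\le-c_1h$ for an absolute constant $c_1>0$. For large $J$, this is below $-2\alpha h$.
- Otherwise $h'=h$ and $|u-1|<1/30$. Then
$$E_{h,\theta}\le-\alpha hu(1-\cos\theta)\le\alpha h\big(\cos\varphi-1+\tfrac1{10}\big)\le\xi_{0,\theta}.$$

*Rotations.*

- If $u<1/4$, then $\xi_{j,\theta}$ is non-negative, non-decreasing and independent of $\theta$. The expression is at most $0\le\xi'_{j,\theta}$.
- Suppose $u\ge1/4$ and $u'\notin[1/2,4]$. Each of the first two terms is at most $\alpha h/h'\le4\alpha u'$. By (7), the expression is at most $(8\alpha-c/30)\max(1,u')\le-9\alpha$.
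- Otherwise $h'=h$ and $u\in[1/2,4]$. Since $\cos(\varphi-\omega)-\cos\varphi\le\omega\sin\varphi+\omega^2/2$, the expression is at most
$$\alpha\big(\sin\varphi+\omega_j/2+4c2^{-j}\big)=\alpha\big(\sin\varphi+2^{-j}\eta_j\big)=\xi'_{j,\theta}.$$

This proves the claim.

*Variation.* Let $X=x_{J,0}$. By (8), $X$ rises by at least $\alpha h$ over each half-period in which $\cos\varphi$ goes from $-1$ to $1$. It falls by at least $\alpha h$ over the next one. A half-period has length $\pi h$, so the chord slopes are alternately at least $\alpha/\pi$ and at most $-\alpha/\pi$.

Each scale contributes $\Omega(2^J)$ half-periods, and the time ranges of different scales are disjoint. The variation at $(J,0)$ is therefore $\Omega(\alpha2^J|H|)=\Omega(4^J/J^2)$.

*Length.* Let $Y=x_{J,\pi}$, which exists because $q_J$ is even. Let $N=2^J$ and $\beta_i=i/(2N)$ for $1\le i\le N$. Add $N$ states, where state $i$ may move either to the curve $X$ or to the mixture $(1-\beta_i)Y$. As the rate of these moves tends to infinity, the curve of state $i$ tends to
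$$X_i=\max\big(X,(1-\beta_i)Y\big).$$
Since we use finitely many chords, we may work with this limit.

Fix a rising half-period of $X$, and put $W_i=X-(1-\beta_i)Y$. By (8), $W_i$ is negative at its start and positive at its end, and $X+Y\le-\alpha h$ throughout. Let $\tau_i$ be the first zero of $W_i$ in the half-period. Then $Y(\tau_i)\le-\alpha h/2$, and so for $i>1$,
$$W_{i-1}(\tau_i)=-\frac{Y(\tau_i)}{2N}\ge\frac{\alpha h}{4N}.$$
In particular, $\tau_1<\dots<\tau_N$.

For $1<i<N$, the function $X_i-(1-\beta_i)Y=\max(W_i,0)$ vanishes at $\tau_{i-1}$ and $\tau_i$. At $\tau_{i+1}$ it is at least $\alpha h/(4N)$. Hence the slope vectors of $x$ over $[\tau_{i-1},\tau_i]$ and $[\tau_i,\tau_{i+1}]$ differ in norm by at least
$$\frac{\alpha h}{8N(\tau_{i+1}-\tau_i)} .$$
Since $\tau_N-\tau_1\le\pi h$, the Cauchy–Schwarz inequality shows that these differences sum to at least $\alpha(N-2)^2/(8\pi N)$. Over all rising half-periods, the length is $\Omega(\alpha N2^J|H|)=\Omega(8^J/J^2)$.

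The number of states is still $\Theta(2^J)$. Given $n$, choose the largest $J$ that fits and pad with absorbing states. ∎

## D Proof of Theorem 4

*Part 1.* Put $\kappa_k=\|\Delta_k-t_k/k\|$. Since $T$ is non-expansive,
$$\big\|T\big((1-\tfrac1k)t_k\big)-t_k\big\|\le\big\|(1-\tfrac1k)t_k-t_{k-1}\big\|=\kappa_k .$$
The map $x\mapsto T((1-\frac1k)x)$ contracts by the factor $1-\frac1k$ and has fixed point $kw_k$. Hence $\|t_k/k-w_k\|\le\kappa_k$.

Consecutive announcements differ by more than $\varepsilon$. The corresponding values $w_k(s_{\rm init})$ thus differ by more than $\varepsilon/2$. By Theorem 1, there are at most $2(2n-1)/\varepsilon\le 4n/\varepsilon$ revisions.

By Theorem 2, $\Delta_k$ and $t_k/k$ both tend to $v$, so (SC4) holds for all large $k$. The last announcement is therefore within $\varepsilon$ of $t_k(s_{\rm init})/k$ for all large $k$, and hence within $\varepsilon$ of $v(s_{\rm init})$.

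Finally, $k\Delta_k-t_k=\sum_{j<k}j\,y_j$, so
$$\sum_k\frac{\kappa_k}k\le\sum_jj\,\|y_j\|\sum_{k>j}\frac1{k^2}\le\mathrm{len}.$$
The sum of $1/k$ over the steps with $\kappa_k>\varepsilon/4$ is thus at most $4\,\mathrm{len}/\varepsilon$, and Theorem 2 applies.

*Part 2.* We use absorbing states $\top$ and $\bot$ with rewards $1$ and $0$, the state $s_{\rm init}$, and $n-3$ *source* states. We describe two modifications that change values while preserving any given prefix $t_0,\dots,t_K$ of the iterates.

*Sources.* A source is specified by a number $\theta\in[\frac14,\frac34]$ and a non-increasing, eventually constant sequence $p_1,p_2,\dots\in(0,\frac12]$. Define
$$d_1=1,\qquad d_{k+1}=d_k-p_k(d_k-\theta),\qquad \sigma_k=\sum_{i\le k}(d_i-\theta).$$
Then $d_k$ decreases strictly to $\theta$. The polygonal line through the points $(\sigma_k,d_{k+1})$, $k\ge0$, has slopes $-p_1\le-p_2\le\cdots$. It is therefore convex, and it is the maximum of finitely many functions $\sigma\mapsto\rho-p\sigma$ with $p\in(0,\frac12]$. Each intercept $\rho$ lies in $[0,1]$, because its line passes through a point $(\sigma_k,d_{k+1})$ and is at most $d_1$ at $\sigma=0$.

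For each such function, give the source $s$ an action with reward $\rho$. It moves to $\top$ with probability $p\theta$, moves to $\bot$ with probability $p(1-\theta)$, and otherwise stays. Then
$$\Delta_{k+1}(s)=\max_{(\rho,p)}\big(\rho-p\,(t_k(s)-k\theta)\big).$$
By induction, $\Delta_k(s)=d_k$ for all $k$. In particular, $v(s)=\theta$.

*Lowering a source.* Given $K\ge1$ and $\theta'\in[\frac14,\theta)$, put
$$p_k'=p_k\,\frac{d_k-\theta}{d_k-\theta'}\quad(k\le K),\qquad p'_k=p'_K\quad(k>K).$$
The fraction lies in $(0,1)$ and decreases with $k$. So $(\theta',p')$ specifies a source. It has value $\theta'$ and the same $d_1,\dots,d_{K+1}$. Substituting it for the old source preserves $t_0,\dots,t_K$.

*Unlocking a source.* The state $s_{\rm init}$ has a self-loop action of reward $\frac14$. To *unlock* a source, add to $s_{\rm init}$ an action of reward $0$ that moves to the source with probability $1/(4K)$ and otherwise stays. This is the device behind the counterexample of [ACD+17].

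In each of the first $K$ steps, the new action gains at most $\frac14$. So $t_0,\dots,t_K$ are preserved. The value $v(s_{\rm init})$ is the maximum of $\frac14$ and the values of the unlocked sources.

*The adversary.* Start with all sources locked, each with $\theta=\frac34$ and $p_k=\frac12$. Treat the sources in turn. Unlock the source, and then lower it to $\frac14$ in $\lfloor1/(6\varepsilon)\rfloor$ equal steps.

Before each modification, run the criterion on the current MDP past its last announcement, and let $K$ be the step reached, taken larger than all earlier choices. The modification preserves everything the criterion has read. Each lowering reduces $v(s_{\rm init})$ by at least $3\varepsilon$, so it forces a further revision.

The final MDP is finite and $\frac12$-lazy, and it shares all these prefixes. On it, the criterion makes at least $(n-3)\lfloor1/(6\varepsilon)\rfloor$ revisions. ∎
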